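# Stopping Rules for Stochastic Dual Dynamic Programming with Recycled Sample Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Morton's stopping rules for the Pereira–Pinto algorithm draw new sample paths for every test. We ask how many random paths are needed when one sample of size $n$ is recycled in every iteration. We consider multistage stochastic linear programs with interstage independence, finitely many scenarios and bounded costs.

If every violated cut is kept, the algorithm can learn the future of its own sample. For each $B\ge2$ we construct programs with $B+2$ state variables and $S$ scenarios on which it then passes the stopping test with a first stage error of at least $1/(4B)$. This happens with probability above 0.99 whenever $n\le S^{1-1/B}/10$. The worst-case expected error of the final policy has exact order $\min\{1,S/n\}$, even with one state variable.

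Discarding cuts violated by at most $\delta$ removes the dependence on $S$, provided states and cut slopes are bounded. With one additional proximal step, and for fixed state dimension $d$ and fixed horizon of at least five stages, the worst-case expected policy error has exact order $\min\{1,\delta+\delta^{-d/2}/n\}$.

**Keywords:** Stopping Rules, Sample Reuse, Stochastic Dual Dynamic Programming

## 1 Introduction

The scenario tree of a multistage stochastic program grows exponentially with the horizon, and sampling is the usual way to avoid traversing it. The algorithm of Pereira and Pinto [14], now called stochastic dual dynamic programming (SDDP), simulates a policy along sample paths and computes cuts at the states visited. The cuts give a lower bound, and the simulated costs estimate an upper bound. Morton [13] showed how to stop on the difference of the two while controlling solution quality in advance. His analysis requires a central limit theorem conditional on the history of the algorithm. It holds in his application because each test uses new paths.

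What remains if the paths are drawn once and recycled? There is reason to expect little harm. Each cut is computed from all descendants of a node, so it contains no sampling error, and it is shared by all nodes of its stage. The sample only decides where the cuts are placed. We show that this is enough for severe overfitting, and we determine how many paths are needed to prevent it.

Earlier work is of three kinds.

(i) Philpott and Guan [15] prove convergence when the paths are redrawn. They also study forward passes over a fixed list of scenarios, for which optimality is assured when the list is the whole tree. Iteration bounds appear in [10,19]. Recently Leclère [11] obtained bounds polynomial in the horizon for fresh random paths. See [7] for a survey.

(ii) Stopping tests are studied further in [1,9,16]. The procedure in [1] allows the testing sample to be retained and augmented, but that sample is not used to generate the candidate solutions.

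(iii) In learning theory, adaptive reuse of data is known to invalidate tests [6]. Stable sample compression gives guarantees when only a few observations affect the output [3,4,8].

It is no surprise that a fixed list of paths can miss part of the tree. We know of no earlier bound, in either direction, on how long a random list must be for SDDP.

The main results are in §2. Theorem 2 shows that exponentially many recycled paths can certify a wrong first stage decision, with four state variables and a binary tree. Theorem 5 shows that, in the worst case, sharing cuts does not reduce the number of paths needed for a good policy below the order of the size of the tree. Theorem 8 gives a valid stopping rule based on a cut tolerance. Theorem 9 gives the exact order of the worst-case error for a proximal variant. In §3 we show that recycling is safe for a single reservoir, and §4 summarizes.

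## 2 Stopping Rules

Consider minimizing

$$E\sum_{t=1}^T c_t(x_{t-1},x_t,\xi_t)$$

over nonanticipative policies. Here $x_0$ and $\xi_1$ are fixed, and $\xi_2,\dots,\xi_T$ are independent with finite support. A *path* is a realization of $(\xi_2,\dots,\xi_T)$, and $S$ is the number of paths. The state $x_t$ lies in a polytope $X_t$ with at most $d$ coordinates.

The cost $c_t(x,y,\xi)\in[0,\infty]$ is the value of a linear program with $(x,y)$ on the right-hand side. For every $x\in X_{t-1}$ and every $\xi$, it is finite for some $y\in X_t$. Every feasible trajectory, from any starting stage and state, costs at most $M$. We write $z(x)$ for the optimal expected cost given the first stage decision $x$, and $z^*$ for its minimum.

The algorithm maintains functions $V_1,\dots,V_{T-1}$, with $V_T\equiv0$. Put

$$f_t(x)=E\min_{y\in X_{t+1}}\{c_{t+1}(x,y,\xi_{t+1})+V_{t+1}(y)\}.$$

A *cut* at $x$ is an affine minorant of $f_t$ on $X_t$ that is exact at $x$. Fix a *tolerance* $\delta\ge0$.

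> **step 0** Draw $n$ independent paths. Set every $V_t\equiv0$.
>
> **step 1** Along each path $i$, for $t=1,\dots,T$, let the *trial point* $x_t^i$ minimize $c_t(x_{t-1}^i,\cdot\,,\xi_t^i)+V_t$.
>
> **step 2** For $t=T-1,\dots,1$ and $i=1,\dots,n$: if $f_t(x_t^i)>V_t(x_t^i)+\delta$, replace $V_t$ by its maximum with a cut at $x_t^i$. We then say that path $i$ *contributes*.
>
> **step 3** If no $V_t$ changed, terminate. Otherwise go to step 1 with the same paths.

Minimizers and cuts are selected by fixed rules that depend only on the stage problem being solved. Our counterexamples work for every such rule. For $\delta=0$ this is the algorithm of [13, Figure 3] with a recycled sample and without cuts that are not violated. The counterexamples are unchanged if those cuts are kept.

We also consider an *anchored* variant. Whenever step 2 adds a cut with slope $g$ at a trial point $x$, we store the *anchor* $\zeta=x+g$. In each later pass, before examining the trial points of stage $t$, we do the following for every anchor $\zeta$ of that stage. We find the minimizer $y$ of $f_t(y)+|y-\zeta|^2/2$ on $X_t$, and add the cut at $y$ with slope $\zeta-y$. The optimality condition for $y$ shows that this is a cut. Anchors are used only where we say so.

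At iteration $k$, let $x^k$ be the first stage decision and $l_k$ the optimal value of the first stage problem. Let $u_k$ be the true expected cost of the policy used in step 1, and $U_k$ its average cost on the sample. Following [13], put $\mu_k=u_k-l_k$ and $D_k=U_k-l_k$. By induction each $V_t$ lies between zero and the true cost-to-go function, so

$$l_k\le z^*\le z(x^k)\le u_k .$$

The terminal iteration is denoted by $K$.

Our examples use the sawtooth representation of a parabola, due to Yarotsky [18] and used in optimization in [2]. Let $\tau(x)=\min\{2x,2-2x\}$ and $h=2^{-m}$. Let $q_m$ interpolate $x^2$ linearly between the multiples of $h$ in $[0,1]$.

**Lemma 1** *For $r_0\in[0,1]$, the linear program*

$$\min\Big\{r_0-\sum_{i=1}^m4^{-i}r_i\;:\;0\le r_i\le\tau(r_{i-1}),\ i=1,\dots,m\Big\}\tag{1}$$

*has value $q_m(r_0)$ and the unique solution $r_i=\tau^i(r_0)$.*

**Proof**

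Let $\phi_m(r_0)$ be the maximum of the sum. Then $\phi_0=0$ and

$$\phi_m(x)=\tfrac14\max\{r+\phi_{m-1}(r):0\le r\le\tau(x)\}.$$

Suppose $\phi_{m-1}$ interpolates $x(1-x)$ at the multiples of $2h$. Its slopes exceed $-1$, so $r=\tau(x)$ is the unique maximizer. Hence $\phi_m$ is linear between the multiples of $h$. At those points it equals $\tau(x)(2-\tau(x))/4=x(1-x)$. ■

On $[0,1]^d$ put $q(x)=\sum_iq_m(x_i)$. Call the centers of the grid cells of side $h$ *labels*. On the cell of a label $s$, the convex function $q$ equals the affine function

$$\lambda_s(x)=|x|^2-|x-s|^2+dh^2/4,\qquad\text{and}\qquad\lambda_s(s)-\lambda_{s'}(s)\ge h^2\ \text{ for labels }s'\ne s.\tag{2}$$

A *label stage* replaces a scalar state $s$ by $(s+\xi)/2$, where $\xi$ is uniform on $\{0,1\}$. Starting from $s=1/2$, a sequence of $m$ label stages produces a uniform scalar label.

### 2.1 Stopping Rules: Observed Differences

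The rules in [13] stop as soon as $D_k\le\epsilon'$, where $\epsilon'\ge0$. In the next example, the positions of the cuts tell the policy which outcome each sampled path will see next.

**Example 1** Fix integers $B\ge2$ and $m\ge1$, and a number $0<b\le1$. Put

$$\gamma=\frac1{8B},\qquad\eta=\frac{h^2}4,\qquad\kappa=\frac b{32Bm}.$$

There are $T=m+4$ stages.

- Stage 1 chooses $w\in[0,1]$ at cost $\gamma w$ and sets $s=1/2$. Later stages carry $w$ forward.
- Stages $2,\dots,m+1$ are label stages. Stage 2 also charges $2\gamma(2-w)$.
- Stage $m+2$ chooses $a$ in the unit simplex $\Delta\subset\mathbb R^B$, at no cost. The state is $(w,s,a)$.
- Stage $m+3$ reveals a uniform $j\in\{1,\dots,B\}$, sets $y=a+2e_j$, and charges $b\max_iy_i$. The state is $(w,s,y)$.
- Stage $m+4$ charges
$$\kappa\big(2+q_m(s)+\eta\max_iy_i\big)+\Big(\max_iy_i+w-3-\frac1{2B}\Big)^+ .$$

We call the last term the *penalty*. It equals $(a_j+w-1-1/(2B))^+$.

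The state sets allow $s\in[0,1]$, and they allow the other coordinates to range over boxes slightly larger than their reachable ranges. Thus every trial point is interior, and we may take $M=5$. There are $S=B2^m$ equally likely paths, and only right-hand sides are random. By Lemma 1, each stage is a linear program with $O(m+B)$ variables and constraints. ■

**Theorem 2** *Run the algorithm on Example 1 with $\delta=0$. With probability at least $1-n^BS^{1-B}/B$, we have $D_1\ge1/(2B)$, and at every iteration $k\ge2$:*

*(i) $z(x^k)-z^*\ge1/(4B)$;*

*(ii) the cost of each sampled path, minus $l_k$, lies in $[-2b/B,\,-b/(2B)]$.*

**Proof**

Let $J(s)$ be the set of outcomes $j$ for which the path $(s,j)$ is sampled. For a given label, $|J(s)|=B$ has probability at most $(n/S)^B$. There are $S/B$ labels, so with the stated probability $|J(s)|<B$ for every $s$. Assume this.

We first show by induction that the penalty vanishes near every trial point of stage $m+3$. This holds at iteration 1, where $w=0$. Suppose it holds through iteration $k$.

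On a sampled path $(s,j)$ we have $y_j\ge2$, while the other coordinates of $y$ are at most 1. Its stage $m+3$ cut is therefore

$$(w',s',y')\mapsto\kappa\big(2+\lambda_s(s')+\eta y'_j\big).\tag{3}$$

At its trial point, this cut strictly exceeds zero and the cuts of all other pairs. So the first pass adds (3) for every sampled pair, and the later passes add nothing new at this stage.

Since $3\eta<h^2$, property (2) shows that only cuts with label $s$ are active near a reachable state with sampled label $s$. Write $J=J(s)$. Near a stage $m+2$ trial point with label $s$,

$$f_{m+2}(w',s',a')=2b+\frac bB\sum_{i=1}^Ba'_i+\kappa\big(2+\lambda_s(s')\big)+\frac{\kappa\eta}B\Big[2|J|+\sum_{i\in J}a'_i+(B-|J|)\max_{i\in J}a'_i\Big].$$

Put $A=b(2+1/B)$. For $a'\in\Delta$, every cut computed at label $s$ has the form

$$A+\kappa\big(2+\lambda_s(s')\big)+\frac{\kappa\eta}B\Big[2|J|+\sum_{i\in J}\beta_ia'_i\Big],\qquad1\le\beta_i\le B.\tag{4}$$

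The last term lies in $[0,3\kappa\eta]$. Hence, at $s'=s$, these cuts strictly dominate zero and the cuts of all other labels, and the first pass adds at least one of them.

At iteration $k+1$, the optimal decisions at label $s$ are consequently the points of $\Delta$ with $a_i=0$ for all $i\in J(s)$. Such points exist because $|J(s)|<B$. Thus $a_j=0$ on every sampled path, and the penalty vanishes nearby for any $w\in[0,1]$. This completes the induction.

Next we locate $l_k$. For $s'\in[0,1]$ and $a'\in\Delta$, the cuts (4) lie in $[A,A+4\kappa]$. They do not depend on $w'$ and are $2\kappa$-Lipschitz in $s'$. Minimizing over $a'$ and averaging over a label stage preserve these properties. Passing from $f_t$ to a cut at an interior point also preserves them, except that the lower bound may fall by $2\kappa$. This happens at the $m$ stages $t=m+1,\dots,2$. From the first pass onward we therefore have

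$$V_1(w,1/2)=2\gamma(2-w)+\nu,\qquad A-2m\kappa\le\nu\le A+4\kappa,$$

where $\nu$ may depend on the iteration. For $k\ge2$ it follows that $w=1$ and $l_k=3\gamma+\nu$. Each sampled path then costs between $3\gamma+2b$ and $3\gamma+2b+4\kappa$. Since $(2m+4)\kappa\le b/(2B)$, we obtain (ii).

Finally, there is no penalty when $w=0$, so $z(0)\le4\gamma+A+4\kappa$. When $w=1$, the decision $a$ precedes $j$, and Jensen's inequality bounds the expected penalty below by $1/B-1/(2B)$. Hence $z(1)\ge3\gamma+A+1/(2B)$. Since $\gamma+4\kappa\le1/(4B)$, we obtain (i). At iteration 1 we have $l_1=0$ and $U_1\ge4\gamma=1/(2B)$. ■

**Remark 1** If $n\le S^{1-1/B}/10$, the event in Theorem 2 has probability at least 0.995. For any $0\le\epsilon'<1/(2B)$, the rule $D_k\le\epsilon'$ then stops at iteration 2 with a wrong decision. Running longer does not help. With $B=2$ the tree is binary, there are four state variables, and the failure occurs for every $n\le2^{T/2}/30$. Taking $b$ small makes all the observed differences as close to zero as desired.

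**Remark 2** Augmenting the sample slowly does not repair the rule. Take $B=2$ and $b=1$. At iteration 2, each old path has difference at most $-1/4$, and any new path has difference at most 2. So $D_2\le0$ whenever the sample grows by at most one eighth. With $\alpha=0.05$ and $p=0.155$, the sample-size formula (8) of [13] grows by about 1.5% between the first two iterations. The independent redrawing prescribed in [13] is therefore essential.

### 2.2 Stopping Rules: Exhausted Cuts

We now disregard $D_k$ and run until step 3 terminates the algorithm. Given the functions $V_t$, call a path *settled* if the trial points generated along it satisfy $f_t(x_t)\le V_t(x_t)+\delta$ for all $t<T$. Part (ii) of the next lemma is a stopped version of the gap identity in [11].

**Lemma 3** *With or without anchors:*

*(i) The algorithm terminates, and every sampled path is then settled.*

*(ii) If $\rho$ is the probability that an independent path is not settled for the final functions, then*

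$$\mu_K\le(T-1)\delta+M\rho.\tag{5}$$

**Proof**

Suppose $V_{t+1}$ has stopped changing. Then $f_t$ is a fixed polyhedral function, and $X_t$ splits into finitely many relatively open polyhedra on which it is affine. A cut at a point of one of them is exact on all of it. So only finitely many further trial points are violated, and each anchor yields the same cut in every pass. Hence $V_t$ stops changing. Backward induction gives termination. The last pass changes nothing, so every sampled path is settled.

For (ii), follow an independent path. Let $\theta$ be the first stage at which $f_t(x_t)>V_t(x_t)+\delta$, with $\theta=T$ if there is none. Let $W_t$ be the cost through stage $t$ plus $V_t(x_t)$. Then $W_1=l_K$ and

$$E[W_{t+1}-W_t\mid\xi_2,\dots,\xi_t]=f_t(x_t)-V_t(x_t)\le\delta\quad\text{on }\{\theta>t\}.$$

Thus $EW_\theta\le l_K+(T-1)\delta$. The total cost of the path is at most $W_\theta+M\,1\{\theta<T\}$, which gives (5). ■

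The next example shows that the policy can distinguish sampled from unsampled paths, and behave badly on the latter.

**Example 2** Let $d\ge1$, $m\ge3$ and $S=2^{md}\le n$. Stage 1 has no decision, state or cost.

- Stage 2 reveals a label $s\in[0,1]^d$, which becomes the state. Each label has probability $1/n$, except the corner label $(h/2,\dots,h/2)$, which has the remaining probability.
- Stage 3 chooses $v\in[0,h/4]$, charges $q(s+ve_1)+hv$, and moves to $y=s-ve_1$.
- Stage 4 chooses $r_1,\dots,r_m$ feasible for (1) with $r_0=y_1$. It charges the objective of (1) plus $1+\sum_{i\ge2}q_m(y_i)$. The new state is $r_m$.
- Stage 5 charges $(8|r_m-1/2|-1)^+$.

Take $X_2=[h/4,1-h/4]^d$, $X_3=[0,1]^d$ and $X_4=[0,1]$. We may take $M=2d+5$. ■

**Proposition 4** *In Example 2 let $0\le\delta<h^2$. With or without anchors, the algorithm uses the same policy at all iterations $k\ge2$, and*

$$E[u_K-z^*]\ge c_d\,\frac Sn,\qquad c_d=\tfrac12\,4^{-3^d}.$$

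*All states, and the slopes of all cuts at trial points, have norm at most $4\sqrt d$.*

**Proof**

As long as $V_4\equiv0$, Lemma 1 shows that stage 4 returns $r_m=\tau^m(y_1)$, and that $f_3=1+q$. The function $\tau^m$ runs linearly between 0 and 1 on each cell. So $v=0$ gives $r_m=1/2$, and the stage 5 cost vanishes nearby. The choice $v=h/4$ gives $r_m\in\{1/4,3/4\}$, and the stage 5 cost is 1.

At iteration 1 the stage 3 objective has derivative $2s_1+h>0$ in $v$. Thus $v=0$ on every path, and $V_4$ stays zero. Let $\Sigma$ be the set of sampled labels. By (2) and $\delta<h^2$, the first pass produces

$$V_3=\max\big\{0,\ \max_{s\in\Sigma}(1+\lambda_s)\big\}.\tag{6}$$

In particular $K\ge2$. By (2), the inner maximum at $y$ is attained by the sampled label nearest to $y$.

For $s\in\Sigma$, the stage 3 objective now has derivative $2s_1+h-2s_1>0$, so $v=0$ again. The anchor of the cut $1+\lambda_s$ is $3s$, and its proximal step returns the same cut. By induction, (6) and $V_4\equiv0$ persist, and the policy never changes again. The function $V_3$ is $2\sqrt d$-Lipschitz and $f_2$ is $4\sqrt d$-Lipschitz, which gives the last assertion.

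Call a label $s$ *misled* if $s+he_1$ is the only sampled label in the cube $\{x:\|x-s\|_\infty\le h\}$. For $0\le v\le h/4$, the point $s-ve_1$ is within $5h/4$ of $s+he_1$ and at least $7h/4$ from every label outside the cube. Also $1+\lambda_{s+he_1}$ is positive there. The stage 3 objective at a misled label therefore has derivative

$$2s_1+h-2(s_1+h)=-h.$$

The policy chooses $v=h/4$ and pays 1 at stage 5.

At every label, stages 3 and 4 together cost at least $1+2q(s)$. The policy of iteration 1 has exactly this total cost. Hence $u_K-z^*$ is at least the probability mass of the misled labels.

Consider the labels whose first coordinate has index between 3 and $2^m-1$. There are at least $S/2$ of them, and their cubes avoid the corner label. Such a label is misled if exactly one path equals $s+he_1$ and the others avoid the cube. Since $3^d/n\le1/2$, this has probability at least $(1-3^d/n)^{n-1}\ge4^{-3^d}$. Each of these labels has mass $1/n$, and the bound follows. ■

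**Theorem 5** *Let $\delta=0$.*

*(i) Every program satisfies $E\mu_K\le M\min\{1,S/n\}$.*

*(ii) For all $S,n\ge8$, there is a five stage program with one state variable, $M=7$ and at most $S$ paths, for which*

$$E[u_K-z^*]\ge\tfrac1{256}\min\{1,S/n\}.$$

*(iii) If $n=S=2^m$, the program in (ii) may be replaced by one with $m+4$ stages, a binary tree, random right-hand sides only, and $O(m)$ variables and constraints per stage.*

**Proof**

By Lemma 3, $\mu_K$ is at most $M$ times the probability mass of the unsampled paths. The expectation of this mass is $\sum_\omega p_\omega(1-p_\omega)^n\le\min\{1,S/n\}$, which proves (i).

For (ii), apply Proposition 4 with $d=1$ and the largest $m$ such that $2^m\le\min\{S,n\}$.

For (iii), the label is uniform, so stage 2 can be replaced by $m$ label stages. These contain no decisions, so the proof of Proposition 4 is unaffected. Lemma 1 gives the size of the linear programs. ■

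**Remark 3** The proof of (i) uses nothing about the unsampled paths. Part (ii) says that convexity, a one-dimensional state and the sharing of cuts together improve this bound by at most a constant factor.

### 2.3 Stopping Rules: Cut Tolerances

Both examples exploit cuts with very small violations. We now let $\delta>0$ and assume the following, for every sample.

**(L)** Each $X_t$ lies in the ball of radius $L$ about the origin, and each cut computed at a trial point has slope of norm at most $L$.

Let $N$ be the number of paths that ever contribute. To bound $N$ we use Minty's coordinates $x+g$ [12], in the spirit of Dudley's approximation of convex sets [5]. The second half of the proof is a potential argument of the kind used in [11].

**Lemma 6** *Assume (L) and $\delta>0$. Then $N\le\bar N$, where*

$$\bar N=\begin{cases}(T-1)\,(1+2L/\sqrt\delta)^d&\text{with anchors},\\[4pt](T-1)\big(2+(2M+9L^2)/\delta\big)(1+4L/\sqrt\delta)^d&\text{without anchors.}\end{cases}\tag{7}$$

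**Proof**

Fix a stage, and consider a cut $\ell$ with slope $g$ added at a trial point $x$. The point $\zeta=x+g$ lies in the ball of radius $2L$.

Suppose anchors are used, and let $\zeta'$ be an earlier anchor. Then $V_t$ already includes a cut $\ell'$ of the current $f_t$, taken at some $y$ with slope $g'=\zeta'-y$. This is also true if $\zeta'$ was created in the current pass. Since $f_t(y)\ge\ell(y)$,

$$\delta<f_t(x)-\ell'(x)\le(g-g')\cdot(x-y)\le|\zeta-\zeta'|^2/4.$$

The anchors are thus $2\sqrt\delta$-separated, and comparing volumes gives the first bound.

Without anchors, choose a $\sqrt\delta$-net of the ball with at most $(1+4L/\sqrt\delta)^d$ points. Assign $\ell$ to a net point $\zeta_0$ within $\sqrt\delta$ of $\zeta$, and define, minimizing over the whole space,

$$e(\ell)=\min_y\{\ell(y)+\tfrac12|y-\zeta_0|^2\}=f_t(x)+\tfrac12|x-\zeta_0|^2-\tfrac12|\zeta-\zeta_0|^2 .$$

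This number lies in $[-\delta/2,\,M+9L^2/2]$. If an earlier cut $\ell'$ was assigned to $\zeta_0$, then

$$e(\ell')\le\ell'(x)+\tfrac12|x-\zeta_0|^2<f_t(x)-\delta+\tfrac12|x-\zeta_0|^2\le e(\ell)-\delta/2.$$

So at most $2+(2M+9L^2)/\delta$ cuts are assigned to each net point. ■

The probabilistic tool we need is known. A *compression scheme* selects a subsequence of the data and computes a classifier from that subsequence alone. It is *stable* if deleting unselected observations never changes the classifier.

**Lemma 7** (Hanneke and Kontorovich [8]) *Apply a stable compression scheme to $n$ independent and identically distributed observations, and let $N$ be the number selected. With probability at least $1-\alpha$, if the classifier makes no error on the sample, then its error probability is at most $4(6N+\ln(e/\alpha))/n$.*

**Theorem 8** *Assume (L), $\delta>0$ and $0<\alpha<1$. With or without anchors,*

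$$P\Big\{\mu_K\le(T-1)\delta+\frac{4M}n\big(6N+\ln(e/\alpha)\big)\Big\}\ge1-\alpha,\qquad E\mu_K\le(T-1)\delta+\frac{M\bar N}{n+1}.\tag{8}$$

*In particular, if $\epsilon>0$,*

$$\delta=\frac\epsilon{2T}\qquad\text{and}\qquad n\ge\frac{8M}\epsilon\big(6\bar N+\ln(e/\alpha)\big),\tag{9}$$

*then $P\{z(x^K)\le u_K\le z^*+\epsilon\}\ge1-\alpha$.*

**Proof**

Deleting paths that never contribute changes neither the trial points of the other paths, nor the anchors, nor any $V_t$. Select the contributing paths, rerun the algorithm on them, and count an error on each path that is unsettled for the resulting functions. This is a stable compression scheme. By Lemma 3(i) it makes no error on the sample. Lemma 7 and (5) give the first part of (8).

For the second part we use the classical leave-one-out argument. Run the algorithm on $n+1$ paths. A path that does not contribute is settled for the run on the other $n$ paths. At most $\bar N$ paths contribute, so exchangeability gives $E\rho\le\bar N/(n+1)$. Now apply (5).

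The final statement follows from (8), Lemma 6 and $l_K\le z^*$. ■

**Remark 4** Step 3 and formula (9) together form a stopping rule with a priori control of solution quality. The guarantee is not asymptotic and needs no variance estimate. For fixed $d$, the sample size is polynomial in $T$, $M$, $L$ and $1/\epsilon$, and it does not depend on $S$. The first bound in (8) can also be evaluated after the run, using the observed $N$.

For the anchored algorithm, the order of the expectation bound cannot be improved.

**Theorem 9** *Fix $d\ge1$, $T\ge5$, $M\ge2d+5$ and $L\ge4\sqrt d$. Let $\mathcal E(n,\delta)$ be the supremum of $E[u_K-z^*]$ for the anchored algorithm, over programs and selection rules with these parameters that satisfy (L). There are positive constants $c,C$, depending only on $d,T,M,L$, such that for $n\ge8^d$ and $0<\delta\le1$,*

$$c\min\Big\{1,\ \delta+\frac{\delta^{-d/2}}n\Big\}\le\mathcal E(n,\delta)\le C\min\Big\{1,\ \delta+\frac{\delta^{-d/2}}n\Big\}.$$

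*The lower bound also holds without anchors.*

**Proof**

The upper bound follows from (7), (8) and $u_K\le M$.

For the lower bound we use two programs, padded with empty stages. In the first, stage 1 chooses $x\in[0,1]$ at cost $\delta(1-x)/2$, and stage 2 charges $\delta x$. The algorithm chooses $x=1$, adds no cut, and terminates with error $\delta/2$. This suffices when $\delta\ge1/64$.

For $\delta<1/64$, use also Example 2, with the largest $m$ such that $2^{md}\le n$ and $4^{-m}>\delta$. Then $m\ge3$ and $2^{md}\ge2^{-d}\min\{n,\delta^{-d/2}\}$. Proposition 4 gives an error of at least $2^{-d}c_d\min\{1,\delta^{-d/2}/n\}$. Take the larger of the two errors. ■

**Remark 5** The best tolerance for the anchored algorithm has order $n^{-2/(d+2)}$, and so does the resulting error. Worst-case expected policy error $\epsilon$ thus requires order $\epsilon^{-1-d/2}$ recycled paths, and this many suffice. A single test in [13] uses order $\epsilon^{-2}$ paths, so the recycled sample is of larger order exactly when $d\ge3$. These counts concern distinct paths, not subproblem solutions.

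## 3 Application

The origins of SDDP are in hydroelectric scheduling. For a single reservoir, the order structure of the problem rules out the behavior in Example 2.

Let the storage $x_t$ and the inflow $\xi_t$ lie in $[0,R]$. Given the available water $v=x_{t-1}+\xi_t$, stage $t$ chooses $x_t\in[0,\min\{v,R\}]$ and pays $\varphi_t(v-x_t)$. Each $\varphi_t$ is nonnegative, polyhedral, convex and $G$-Lipschitz. Ties are broken by choosing the least $x_t$.

**Proposition 10** *For this model, any $\delta\ge0$ and any $0<\alpha<1$, there is an absolute constant $C$ such that, with probability at least $1-\alpha$,*

$$\sup_k|D_k-\mu_k|\le CGRT\,\frac{T+\sqrt{\ln(1/\alpha)}}{\sqrt n}.$$

**Proof**

The decision $\pi_t(v)$ is the least $x\ge0$ at which the right derivative of $V_t$ is at least the left derivative of $\varphi_t$ at $v-x$. Here the first derivative is $+\infty$ for $x\ge R$, and the second is $-\infty$ for $v-x\le0$. Both derivatives are nondecreasing in their arguments. It follows that

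$$0\le\pi_t(v')-\pi_t(v)\le v'-v\qquad\text{for }v\le v'.$$

Consider all policies with this property. If two of them differ by at most $\eta$ at every stage, then their stage $t$ storages and releases differ by at most $t\eta$ on every path. Their total costs differ by at most $GT^2\eta$.

The 1-Lipschitz maps from $[0,2R]$ to $[0,R]$ have uniform metric entropy $O(R/\eta)$ at scale $\eta$. Hence the total cost functions have entropy $O(GRT^3/u)$ at scale $u$. Their values lie in an interval of length $2GRT$. Dudley's entropy integral [17] bounds the expected uniform deviation of their sample means by a constant times

$$n^{-1/2}\int_0^{2GRT}\sqrt{GRT^3/u}\,du=O(GRT^2/\sqrt n).$$

The bounded differences inequality adds $GRT\sqrt{2\ln(1/\alpha)/n}$. Finally, $D_k-\mu_k=U_k-u_k$ is one of these deviations for every $k$. ■

For one reservoir, then, a single recycled sample of order $(\epsilon-\epsilon')^{-2}$ makes the rule $D_k\le\epsilon'$ valid for interval width $\epsilon$. The probability of stopping incorrectly is at most $\alpha$, however many iterations are run.

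## 4 Summary

Exact cuts do not protect SDDP from overfitting a recycled sample, because the positions of the cuts carry information about the paths. Without a tolerance, exponentially many paths can certify a wrong first stage decision. The worst-case policy error is then of the same order as if nothing were learned about unsampled paths.

Under bounded states and cut slopes, a cut tolerance restores a valid stopping rule with polynomially many paths in fixed dimension. With anchors and a fixed horizon of at least five stages, the worst-case expected policy error has exact order $\min\{1,\delta+\delta^{-d/2}/n\}$. Without anchors, our upper and lower bounds on the sampling term differ by a factor of order $1/\delta$, and we have not determined which is correct.
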